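# Additive Model Boosting: Short Paths to Two Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosted additive models (BAMs) are built by repeatedly fitting penalized least squares learners to a negative gradient. Schulte and Rügamer (2025) obtained two main results for them: block-wise boosting converges linearly under the Polyak–Łojasiewicz condition, and each iterate of $L_2$-Boosting with joint updates solves a generalized ridge problem. We give a short, self-contained proof of each. For the convergence rate, we compare the selected learner with one trial fit per block, which makes the reduction to greedy coordinate descent unnecessary. For the ridge problem, we sum the updates backwards from the last gradient, which yields the optimality condition directly. The proofs also give slightly more: a sharper rate, valid for both common selection rules, and a ridge representation for designs of any rank.

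## 1 INTRODUCTION

Gradient boosting (Friedman, 2001) is a standard way of fitting additive models with linear, spline or spatial components (Bühlmann and Yu, 2003; Bühlmann and Hothorn, 2007). Since it is usually stopped early, one wants to know how fast the loss decreases and which problem an intermediate iterate solves.

**Boosting Additive Models** Schulte and Rügamer (2025), abbreviated SR below, answer both questions. Their Theorem 2 gives a linear rate for greedy block-wise updates. Their Theorem 1 gives the quadratic penalty that corresponds to $k$ joint updates. They present both as main results, so we prove both and keep their numbering.

**Related Literature** Linear rates for boosting are commonly derived by identifying it with greedy coordinate descent (Karimi et al., 2016; Lu and Mazumder, 2020). SR identify block-wise boosting with the Gauss-Southwell-Quadratic (GSQ) scheme and adapt the analysis of Nutini et al. (2022). Related rates for quadratic losses are due to Griebel and Oswald (2012) and Freund et al. (2017).

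Our argument combines familiar tools. Comparing the minimizer of an upper bound with a trial point is standard in majorization methods (Lange et al., 2000). Descent bounds in terms of the fitted learner appear in Grubb and Bagnell (2011) and Biau and Cadre (2017). Weighting coordinates by their curvature follows Nesterov (2012) and Nutini et al. (2015). The final recursion is that of Polyak (1963) and Karimi et al. (2016).

The equivalence of truncated iterations and quadratic regularization goes back at least to Fleming (1990) and Santos (1996). For gradient descent, see Ali et al. (2019, Lemma 3) and Sonthalia et al. (2024, Theorem 5). The latter also treat rank-deficient designs, through minimum-norm solutions. We use the known fact that a preconditioned Landweber step can be read as an iterated Tikhonov step (see, e.g., Drum et al., 2025).

**Problem Statement** The existing proofs of the two theorems first solve for the quantities that the algorithm computes. For the rate, each block problem is solved and substituted into the selection criterion to recover the GSQ rule. For the penalty, the path is solved in closed form and matched with a ridge solution. We show that both computations can be skipped.

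**Our Contributions**

1. A proof of the linear rate from two inequalities and a sum. It uses no equivalence with another algorithm, no matrix inverse and no auxiliary norm.
2. A proof of the ridge representation that uses no formula for the path in terms of the response, no Woodbury identity and no diagonalization.
3. Small exact examples that settle the meaning of the constant in the rate and separate the two selection rules.

Complete proofs are in Appendix B. They use only Taylor's theorem and elementary linear algebra.

## 2 BACKGROUND

### 2.1 Notation

Let $X\in\mathbb R^{n\times p}$ be the design matrix, $y\in\mathbb R^n$ the response and $\nu\in(0,1]$ the step size. The norm $\|\cdot\|$ is Euclidean. For a positive semi-definite (p.s.d.) matrix, $\lambda_{max}$ is the largest eigenvalue and $\lambda_{pmin}$ the smallest positive one. Positive definite (p.d.) and p.s.d. matrices are understood to be symmetric.

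### 2.2 Additive Models

The coordinates are partitioned into blocks $b\in\mathcal B$, and the predictor is $X\beta=\sum_b X_b\beta_b$. The loss is $\ell(\beta)=R(X\beta)$ for a differentiable $R:\mathbb R^n\to\mathbb R$, which absorbs the response, the link function and any offset. The $L_2$ loss is $R(f)=\frac12\|y-f\|^2$. At a point $\beta$, the negative functional gradient and the negative parameter gradient are
$$
u=-\nabla R(X\beta),\qquad g=X^\top u=-\nabla\ell(\beta).
$$

Each block has a p.s.d. penalty matrix $P_b$ and a parameter $\lambda_b\ge0$, which is zero for an unpenalized learner. We set
$$
M_b=X_b^\top X_b+\lambda_bP_b,\qquad m_b=\lambda_{max}(M_b).
$$
We assume $M_b\neq0$, but allow $M_b$ to be singular.

### 2.3 Boosting Additive Models

The learner of block $b$ minimizes
$$
F_b(d)=\|u-X_bd\|^2+\lambda_b\,d^\top P_bd=\|u\|^2-2g_b^\top d+d^\top M_bd. \tag{1}
$$
A factor $n^{-1}$ on the squared error only rescales $\lambda_b$. Since $F_b$ is a nonnegative quadratic, it has a minimizer. One iteration maps $\beta=\beta^{[k]}$ to $\beta^{[k+1]}$ as follows.

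1. Compute $u$ and, for each block $b$, a minimizer $d_b$ of $F_b$.
2. Select a block $a$ that minimizes $\|u-X_bd_b\|^2$ (*residual rule*), or one that minimizes $F_b(d_b)$ (*penalized rule*).
3. Add $\nu d_a$ to $\beta_a$.

Ties are broken arbitrarily. Algorithm 1 of SR uses the residual rule, whereas their GSQ reduction (their Appendix B.5.3) uses the penalized rule. We cover both. *Joint updates* are the case of a single block, for which we drop the index $b$.

## 3 THEORETICAL PROPERTIES OF BOOSTED ADDITIVE MODELS

### 3.1 Joint Updates

Write $G=X^\top X$ and $H=\frac1\nu(G+\lambda P)$. When $H$ is invertible, $L_2$-Boosting with joint updates is the recursion
$$
H(\beta^{[k]}-\beta^{[k-1]})=X^\top(y-X\beta^{[k-1]}),\qquad\beta^{[0]}=0. \tag{2}
$$

**Theorem 1.** *Let $H-G$ be p.d. and put $K=(H-G)^{-1}$. For every $k\ge1$, the iterate $\beta^{[k]}$ is the unique minimizer of*
$$
\tfrac12\|y-X\beta\|^2+\tfrac12\beta^\top\Gamma_k\beta,\qquad \Gamma_k=\Big(\sum_{j=0}^{k-1}K(HK)^j\Big)^{-1}, \tag{3}
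$$
*and $\Gamma_k$ is p.d. If $X$ has full column rank and $S_\lambda=(G+\lambda P)^{-1}G$, then*
$$
\Gamma_k=G\,S_\lambda^{-1}\big[(I-\nu S_\lambda)^{-k}-I\big]^{-1}S_\lambda. \tag{4}
$$

**Remark 1.** The full-rank case is Theorem 1 of SR, and our hypothesis does not restrict it. The matrix $H-G=(\frac1\nu-1)G+\frac\lambda\nu P$ is always p.s.d., and $I-\nu S_\lambda=H^{-1}(H-G)$. So $H-G$ is p.d. exactly when the negative power in (4) exists. For $\nu<1$, this holds whenever $G+\lambda P$ is invertible, whatever the rank of $X$. If $\nu=1$ and $\lambda P$ is singular, (4) has to be read as a limit, which Appendix B.1 also covers.

The proof expresses each update through the gradient after the step instead of the gradient before it. All updates then become linear functions of the last gradient, and their sum is the optimality condition of (3).

### 3.2 Block-wise Boosting

We now allow any number of blocks and a general loss with optimal value $\ell^*$. The $\mu$-PL condition is recalled in Appendix A.

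**Theorem 2.** *Let $\ell$ be twice differentiable and $\mu$-PL, and let $\nu\in(0,1]$ satisfy*
$$
\nabla^2_{bb}\ell(\beta)\preceq\tfrac1\nu X_b^\top X_b\qquad\text{for all }\beta\in\mathbb R^p,\ b\in\mathcal B. \tag{5}
$$
*Then block-wise boosting with either selection rule satisfies*
$$
\ell(\beta^{[k]})-\ell^*\le\Big(1-\frac{\nu\mu}{\sum_{b\in\mathcal B}m_b}\Big)^k\big(\ell(\beta^{[0]})-\ell^*\big). \tag{6}
$$
*In particular, the bound holds with rate $1-\nu\mu/(L_{\mathcal B}|\mathcal B|)$ for every $L_{\mathcal B}\ge\max_b m_b$.*

**Remark 2.** This contains Theorem 2 of SR. Their statement calls $L_{\mathcal B}$ the largest block Lipschitz constant, and their proof (their Appendix B.6) defines it as $\max_b\lambda_{max}(M_b/\nu)$, which is at least $\max_b m_b$. For unpenalized $L_2$-Boosting, $m_b$ is also the smallest Lipschitz constant of the gradient on block $b$. In general, $L_{\mathcal B}$ cannot be formed from these smallest constants, because the bound would then be false (Section 4.1). The global $L$-smoothness assumed by SR is not needed.

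The idea is that, by (5), the loss falls by at least $\nu/2$ times the reduction in squared error that the selected learner achieves on $u$. That learner fits at least as well as any trial vector in any block, even when the trial is charged its penalty. It therefore suffices to try $g_b/m_b$.

For the $L_2$ loss, the decrease can be computed exactly. This gives the factor $\nu(2-\nu)$ known from Freund et al. (2017) and from Corollary 2 of SR.

**Corollary 1.** *For the $L_2$ loss and unpenalized learners, (6) holds with rate*
$$
1-\nu(2-\nu)\frac{\lambda_{pmin}(G)}{\sum_bm_b}\ \le\ 1-\frac{\nu(2-\nu)}{|\mathcal B|}\,\frac{\lambda_{pmin}(G)}{\lambda_{max}(G)}.
$$

## 4 NUMERICAL EXAMPLES

The following examples are exact and can be checked by hand. The proofs do not depend on them.

### 4.1 Convergence Rates

The constant in (6) cannot be improved in general. Take $X=I_p$, singleton blocks, no penalties, $R(f)=\|f\|^2/(2\nu)$ and $\beta^{[0]}=(1,\dots,1)^\top$. Then (5) holds, $\mu=1/\nu$ and $m_b=1$. The first step sets one coordinate to zero and multiplies the loss by $1-1/p$, so (6) is an equality for $k=1$.

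The constant must also depend on the learners. Take $n=p=1$, $X=1$, $\nu=1$ and $\beta^{[0]}=1$. Use either $\ell(\beta)=\beta^2/2$ with $\lambda P=1$, or $\ell(\beta)=\beta^2/4$ without a penalty. In both cases (5) holds, and the smallest Lipschitz constant of $\ell'$ is a valid PL constant $\mu$. Using it as $L_{\mathcal B}$ would give rate zero, although $\beta^{[k]}=2^{-k}$.

### 4.2 Selection Rules

Take $X=I_2$, singleton blocks, $u=(4,5)^\top$, $\lambda_1=0$ and $\lambda_2P_2=1$. Then $d_1=4$ and $d_2=2.5$. The squared errors are $25$ and $22.25$, while the penalized criteria are $25$ and $28.5$. The residual rule thus selects block 2, and the penalized (GSQ) rule selects block 1. With penalties, the GSQ reduction therefore does not describe the residual rule. Theorem 2 applies to both.

## 5 DISCUSSION

The shortest earlier route to the linear rate that we know has five steps:

1. Solve the block problems.
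2. Identify selection and update with the GSQ scheme.
3. Prove descent in the norm given by the inverse block matrix.
4. Compare that norm with the Euclidean one.
5. Apply the PL inequality.

The averaging argument of Karimi et al. (2016) can shorten step 4, but it leaves the others in place. SR carry out steps 1 and 2 separately for unpenalized, penalized and exponential family boosting. Our proof drops these two steps, and it replaces steps 3 and 4 by a Euclidean Taylor bound and one evaluation of (1). It treats all losses and learners at once.

For the ridge representation, the proofs of SR and of Sonthalia et al. (2024) match two closed-form solutions. Our proof needs neither of them. The same sum that gives the optimality condition also shows that the penalty is symmetric and positive definite, which gives uniqueness.

**Practical Implications** The rate holds for the residual rule with arbitrary quadratic penalties. It depends on the sum of the block constants, so one heavily penalized learner is counted once instead of $|\mathcal B|$ times. The ridge representation remains available when a spline basis has more columns than there are observations.

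**Future Research** The backward summation uses the same matrix $H$ in every step. It would be interesting to find a comparably explicit penalty for greedy block-wise paths.

# SUPPLEMENTARY MATERIAL

## A PRELIMINARIES

**Definition 1.** A differentiable function $\ell$ with finite infimum $\ell^*$ is *$\mu$-PL*, for $\mu>0$, if
$$
\tfrac12\|\nabla\ell(\beta)\|^2\ge\mu\big(\ell(\beta)-\ell^*\big)\qquad\text{for all }\beta. \tag{7}
$$

## B PROOFS AND DERIVATIONS

### B.1 Proof of Theorem 1

*Proof.* Let $s^{[j]}=\beta^{[j]}-\beta^{[j-1]}$ and $g^{[j]}=X^\top(y-X\beta^{[j]})$. By (2), $g^{[j-1]}=Hs^{[j]}$, so $g^{[j]}=g^{[j-1]}-Gs^{[j]}=(H-G)s^{[j]}$. Hence $s^{[j]}=Kg^{[j]}$ and $g^{[j-1]}=HKg^{[j]}$. Summing the updates from last to first gives
$$
\beta^{[k]}=C_k\,g^{[k]},\qquad C_k=K+KHK+\dots+K(HK)^{k-1}.
$$
The matrices $K$ and $KHK$ are p.d., because $H\succeq H-G\succ0$. Every later summand arises from the one two places earlier by the congruence $A\mapsto(HK)^\top A(HK)$. So $C_k$ and $\Gamma_k=C_k^{-1}$ are p.d., and the objective in (3) is strictly convex. Its gradient at $\beta^{[k]}$ is $\Gamma_k\beta^{[k]}-g^{[k]}=0$, so $\beta^{[k]}$ is its unique minimizer.

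Since $KG=KH-I$, the sum telescopes:
$$
C_kG=\sum_{j=0}^{k-1}(KH)^j(KH-I)=(KH)^k-I=(I-\nu S_\lambda)^{-k}-I.
$$
If $G$ is invertible, this gives $\Gamma_k=G[(I-\nu S_\lambda)^{-k}-I]^{-1}$. This is (4), because $S_\lambda$ commutes with the bracket. $\square$

**The limit in Remark 1.** Let $X$ have full column rank and put $T=I-\nu S_\lambda$. For $\nu<1$ we have $\Gamma_k=GT^k(I-T^k)^{-1}$. This expression is continuous at $\nu=1$, since $0\prec G\preceq G+\lambda P$ places the eigenvalues of $S_\lambda$ in $(0,1]$. The relations $\Gamma_k\succeq0$ and $\Gamma_k\beta^{[k]}=g^{[k]}$ pass to the limit, and $G\succ0$ keeps the minimizer unique.

### B.2 Proof of Theorem 2

*Proof.* Consider one step from $\beta$ to $\beta^+$, with selected block $a$ and fit $h=X_ad_a$.

Penalties are nonnegative, so both rules give $\|u-h\|^2\le F_b(d_b)$ for every block $b$. The intermediate term is $\|u-X_bd_b\|^2$ for the residual rule and $F_a(d_a)$ for the penalized rule. Since $d_b$ minimizes (1) and $M_b\preceq m_bI$,
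$$
\|u-h\|^2\le F_b(g_b/m_b)\le\|u\|^2-\|g_b\|^2/m_b. \tag{8}
$$
Taylor's theorem, the identity $g_a^\top d_a=u^\top h$ and (5) give
$$
\ell(\beta)-\ell(\beta^+)\ge\nu\,u^\top h-\tfrac\nu2\|h\|^2=\tfrac\nu2\big(\|u\|^2-\|u-h\|^2\big). \tag{9}
$$
Hence $m_b\big(\ell(\beta)-\ell(\beta^+)\big)\ge\frac\nu2\|g_b\|^2$ for every $b$. Summing over the blocks and using (7),
$$
\Big(\sum_b m_b\Big)\big(\ell(\beta)-\ell(\beta^+)\big)\ge\tfrac\nu2\|g\|^2\ge\nu\mu\big(\ell(\beta)-\ell^*\big).
$$
Thus $\ell(\beta^+)-\ell^*\le\rho\,(\ell(\beta)-\ell^*)$ with $\rho=1-\nu\mu/\sum_bm_b$. If $\rho\ge0$, iterating gives (6). If $\rho<0$, the inequality forces every gap $\ell(\beta^{[k]})-\ell^*$ to vanish, and (6) is trivial. $\square$

### B.3 Proof of Corollary 1

*Proof.* Here $u=y-X\beta$, and $h$ is an orthogonal projection of $u$. So $u^\top h=\|h\|^2=\|u\|^2-\|u-h\|^2$, and
$$
\ell(\beta)-\ell(\beta^+)=\tfrac12\|u\|^2-\tfrac12\|u-\nu h\|^2=\tfrac{\nu(2-\nu)}2\big(\|u\|^2-\|u-h\|^2\big).
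$$
Use this identity in place of (9). If $\beta^*$ is a least squares solution and $e=\beta-\beta^*$, then
$$
\|\nabla\ell(\beta)\|^2=e^\top G^2e\ge\lambda_{pmin}(G)\,e^\top Ge=2\lambda_{pmin}(G)\big(\ell(\beta)-\ell^*\big),
$$
so (7) holds with $\mu=\lambda_{pmin}(G)$. The comparison of the two rates follows from $m_b\le\lambda_{max}(G)$. $\square$
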